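# Regression Quantiles from Perturbed Histograms Depend on the Arithmetic of the Slope

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies linear quantile regression on a Laplace-perturbed histogram whose cells are represented by their centers. For Lipschitz densities with a nondegenerate population fit, we show that the convergence rate is governed by how well the true slope is approximated by rationals. Take $n$ records in dimension $d\ge2$ and a bandwidth of order $n^{-\gamma}$. Almost every slope admits the rate exponent $\min\{1/2,4/(d+4)\}$, while on a residual set of slopes no $\gamma$ improves the known exponent $2/(d+2)$. With one covariate and an irrational slope, some $\gamma$ recovers the limit law of the raw-data estimator if and only if the slope is not a Liouville number. For a uniformly random true line in the plane, independent errors and a coarse grid, we derive two non-Gaussian limits: a Cauchy law, and the law of a line fitted to a random lattice. Integrating the loss over the cells gives the better exponent at every slope.

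## 1 Introduction

A perturbed histogram is a differentially private release that supports analyses chosen after publication. Lei [1] proposed to compute M-estimators from it by treating the cell centers as a sample weighted by the noisy counts. With bandwidth $h$, his bounds charge an error of order $h$ for moving the records to the centers. Balancing this against the noise gives the rate $n^{-1/2}\vee n^{-2/(d+2)}$, up to a logarithm. He remarks that quantiles should do better, because their loss is linear on most cells [1, Remark 8].

We ask whether regression quantiles do better. The loss now has a kink along a hyperplane that cuts obliquely through the grid. If the hyperplane is parallel to the rows, it cuts every column at the same height within a cell, and the rounding errors add up. If its slope is irrational, these heights are spread out and the errors cancel. How much they cancel is a question of Diophantine approximation.

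Let $\omega$ be the exponent of simultaneous rational approximation of the true slope. For Lipschitz densities with a nondegenerate fit, we prove that the grid contributes an error of at most $h^{\kappa-\epsilon}$, where
$$\kappa=1+1/\max\{1,\omega\}.$$
For irrational slopes with $\omega\ge1$, which includes all irrational slopes when there is one covariate, we prove that this exponent is exact. The lower bound holds along a sequence of bandwidths, with probability one and for every sample size.

We then study the error distribution in a planar linear model whose true line is drawn uniformly at random, on a grid coarse enough to dominate the noise. Under a uniform design, the error of the fitted value at the mean covariate is of order $h^2\log(1/h)$ and is asymptotically Cauchy. Under a smooth design that vanishes at the boundary, the error of the coefficients is of order $h^2$, and its limit has infinite mean. The results also apply to quantile regression on rounded data without privacy noise.

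### 1.1 Related Work

The perturbed histogram is due to [2], and its use for density estimation is analyzed in [3]. The best bound we know for the estimator studied here is the one stated in [1, Corollary 6], which does not depend on the slope. Later releases control Lipschitz or smooth queries uniformly [4, 5], and estimators fixed in advance can be made private at no asymptotic cost [6]. Neither line of work describes what the histogram does to a kinked loss.

For least squares, rounding causes a bias of order $h^2$ that is handled by Sheppard's corrections [7]. For regression quantiles [8], discrete responses have been treated by jittering [9] and by partial identification [10]. We know of no earlier rate or limit law for this estimator that involves the arithmetic of the slope. The closest phenomenon is in digital geometry, where the precision with which pixels determine a noiseless line is described by Farey fractions [11].

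Several of our tools are classical. The exponential sum estimate follows the discrepancy theory of irrational rotations [12]. The Cauchy limit rests on a theorem of Kesten [13]. Describing rotation sums through random lattices is an idea developed in [14, 15], and our local expansion of the loss follows Knight [16].

## 2 Preliminaries

### 2.1 The Perturbed Histogram

The data are $n$ independent copies of $(X,Y)\in[0,1]^p\times[0,1]$ with density $f$, where $p\ge1$ and $d=p+1$. Let $k\ge2$ be an integer and $h=1/k$. The cube is divided into cells $B_{jl}$ of side $h$, with centers
$$x_j=(j-\tfrac12\mathbf 1)h,\qquad y_l=(l-\tfrac12)h,\qquad j\in\{1,\dots,k\}^p,\quad l\in\{1,\dots,k\}.$$
The release is $\hat n_{jl}=n_{jl}+z_{jl}$. Here $n_{jl}$ is the cell count, and the $z_{jl}$ are independent with density $(\alpha/4)e^{-\alpha|z|/2}$.

Replacing one record changes the probability of any event concerning the release by a factor of at most $e^\alpha$ [2]. Every estimator below is therefore $\alpha$-differentially private. We keep $\alpha$ fixed and write
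$$\sigma_n=n^{-1/2}+h^{-d/2}/(n\alpha).$$

### 2.2 Regression Quantiles

Fix $\tau\in(0,1)$. Write $\bar x=(1,x)$, $\theta=(\theta_0,\beta)$ and $\rho_\tau(v)=v(\tau-\mathbf 1\{v<0\})$. The target $\theta^*=(\theta_0^*,\beta^*)$ minimizes $M(\theta)=E\rho_\tau(Y-\theta^\top\bar X)$. The estimator $\hat\theta=(\hat\theta_0,\hat\beta)$ of [1, Algorithm 1] is any measurable minimizer, over a compact convex set $\Theta$, of
$$\hat M(\theta)=n^{-1}\sum_{j,l}\hat n_{jl}\,\rho_\tau(y_l-\theta^\top\bar x_j).\tag{1}$$
The weights can be negative, so $\hat M$ need not be convex. Its mean $M_h=E\hat M$ is convex.

Let $g(x,y;\theta)=\bar x(\mathbf 1\{y<\theta^\top\bar x\}-\tau)$. Define $G,G_h,\hat G$ by replacing the loss with $g$ in $M,M_h,\hat M$. Then
$$\hat M(\theta+u)-\hat M(\theta)=\int_0^1u^\top\hat G(\theta+tu)\,dt,\tag{2}$$
and likewise for $M$ and $M_h$. The random part of the score is $W=\hat G-G_h$.

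### 2.3 Rational Approximation

Let $\|v\|$ be the $\ell_1$ distance from $v$ to the nearest integer vector. We call $\beta$ irrational if $\beta\notin\mathbb Q^p$.

**Definition 1.** The exponent $\omega(\beta)$ is the supremum of the $\nu$ for which $\|m\beta\|\le m^{-\nu}$ holds for infinitely many positive integers $m$.

Always $\omega\ge1/p$, with equality for almost every $\beta$ [17]. The irrational $\beta$ with $\omega=\infty$ form a residual set. For $p=1$ they are the Liouville numbers. We write $\omega=\omega(\beta^*)$ and $\kappa=1+1/\max\{1,\omega\}$.

## 3 Convergence rates of private regression quantiles

We use the following conditions.

(Q1) $f$ is Lipschitz on $[0,1]^d$.

(Q2) $\theta^*$ is interior to $\Theta$, and $0<\theta^{*\top}\bar x<1$ for all $x\in[0,1]^p$.

(Q3) $H=\int\bar x\bar x^\top f(x,\theta^{*\top}\bar x)\,dx$ is positive definite.

Condition (Q1) makes the smooth part of the rounding error of order $h^2$. Condition (Q2) keeps the fit away from the boundary, and (Q3) is the usual curvature condition. The conditional quantile need not be linear.

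With $g$ evaluated at $\theta^*$, define the positive definite matrices
$$\Sigma=\int gg^\top f,\qquad \Gamma=\int_{[0,1]^d}gg^\top,\qquad \Omega_n=\frac{\Sigma}{n}+\frac{8h^{-d}\,\Gamma}{(n\alpha)^2}.$$

**Theorem 2.** *Assume (Q1)–(Q3), $h\to0$ and $\sigma_n\to0$. Then $\Omega_n^{-1/2}W(\theta^*)\Rightarrow N(0,I)$ and*
$$\hat\theta-\theta^*=-H^{-1}W(\theta^*)+o_P(\sigma_n)+O_P(r_h).\tag{3}$$
*One may take:*

1. *$r_h=h$, for every slope;*
2. *some $r_h=o(h)$, if $\beta^*$ is irrational;*
3. *$r_h=h^{\kappa-\epsilon}$, for any $\epsilon>0$.*

The proof is in Appendix A. Let $\psi(s)=\lceil s-\frac12\rceil-s$ be the error of rounding $s$ to the nearest integer, and put $t_j=\theta^\top\bar x_j$. Near $\theta^*$ the score decomposes as
$$\hat G(\theta)=G(\theta)+W(\theta)+h^dS_h(\theta)+O(h^2),\qquad S_h(\theta)=\sum_j\bar x_jf(x_j,t_j)\,\psi(t_j/h).\tag{4}$$
The term $W$ contains the sampling error and the privacy noise. Since $t_j/h$ equals a constant plus $j^\top\beta$, the term $S_h$ is a weighted sum of a sawtooth function along a rotation by $\beta$. This is where arithmetic enters.

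### 3.1 Lower bounds

The estimator is attracted to rational slopes and cannot take values just beside them.

**Lemma 3.** *Almost surely, if $\hat\theta$ is interior to $\Theta$, then:*

(a) *the fitted hyperplane contains $d$ centers whose vectors $\bar x_j$ are linearly independent;*

(b) *for every integer $q\ge1$ and every $\beta'\in q^{-1}\mathbb Z^p$, either $\hat\beta=\beta'$ or $|\hat\beta-\beta'|_1>h/q$.*

*Proof.* Suppose (a) fails. Choose $v\ne0$ orthogonal to the $\bar x_j$ of all interpolated centers, by a rule that depends only on the set of these centers. Near $\hat\theta$, the function $\hat M$ is affine in direction $v$, so
$$\sum_{j,l}\hat n_{jl}\,v^\top g(x_j,y_l;\hat\theta)=0.$$
Only finitely many coefficient vectors can occur in this equation. None is zero, because the $\bar x_j$ span $\mathbb R^d$. The vector of noisy counts has a density, so the event has probability zero.

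For (b), any two interpolated centers $(x,y)$ and $(x',y')$ satisfy
$$(\hat\beta-\beta')^\top(x-x')=(y-y')-\beta'^\top(x-x')\in(h/q)\mathbb Z.$$
Since $|x-x'|_\infty<1$, the left side vanishes if $|\hat\beta-\beta'|_1\le h/q$. By (a) the differences $x-x'$ span $\mathbb R^p$, and hence $\hat\beta=\beta'$. $\square$

**Theorem 4.** *Let $\theta^*$ be interior to $\Theta$. The following bounds hold almost surely, for every $n$.*

1. *If $\beta^*$ is irrational and $0<\nu<\omega$, then $|\hat\theta-\theta^*|_1\ge(h/4)^{1+1/\nu}$ for an infinite set of $k$ that does not depend on the data.*
2. *If $\beta^*\in q^{-1}\mathbb Z^p$ and $q\theta_0^*\notin\mathbb Z$, then $|\hat\theta-\theta^*|_1\ge h\|q\theta_0^*\|/(2q)$ for at least one of any two large consecutive values of $k$.*

*Proof.* For large $k$ both bounds are trivial when $\hat\theta\in\partial\Theta$, so we may use Lemma 3.

For part 1, take a large $q$ with $0<\delta:=\|q\beta^*\|\le q^{-\nu}$, and let $k=\lfloor1/(2\delta)\rfloor$. Then $2\delta\le h\le4\delta$. The nearest point $\beta'\in q^{-1}\mathbb Z^p$ is at distance $\delta/q\le h/(2q)$ from $\beta^*$. Both alternatives in Lemma 3(b) give
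$$|\hat\beta-\beta^*|_1\ge\delta/q\ge\delta^{1+1/\nu}\ge(h/4)^{1+1/\nu}.$$

For part 2, either $|\hat\beta-\beta^*|_1>h/q$ or $\hat\beta=\beta^*$. In the second case $\hat\theta_0=y_l-\beta^{*\top}x_j$ for some center. Thus $\hat\theta_0\in h(c_0+q^{-1}\mathbb Z)$ with $c_0=(\mathbf 1^\top\beta^*-1)/2$, and
$$|\hat\theta_0-\theta_0^*|\ge(h/q)\,\|kq\theta_0^*-qc_0\|.$$
The last factor is at least $\|q\theta_0^*\|/2$ for one of $k$ and $k+1$. $\square$

Now take $k=\lceil n^\gamma\rceil$ with $0<\gamma<2/d$. Define the rate exponent $\eta(\gamma)$ as the supremum of the $a$ for which $n^a(\hat\theta-\theta^*)=O_P(1)$.

**Corollary 5** (Rate exponent). *Under (Q1)–(Q3),*
$$\eta(\gamma)\ge\min\{1/2,\ 1-d\gamma/2,\ \gamma\kappa\},\tag{5}$$
*with equality if $\beta^*$ is irrational and $\omega\ge1$. The maximum of the right side over $\gamma$ is*
$$\min\{1/2,\ 2\kappa/(2\kappa+d)\}.$$

*Proof.* Theorem 2 gives (5). If $\min\{1/2,1-d\gamma/2\}<\gamma\kappa$, the Gaussian term dominates (3), and equality follows. Otherwise apply Theorem 4(1) and let $\nu\uparrow\omega$. This is permitted because $\gamma<1$, so $\lceil n^\gamma\rceil$ takes every large integer value. The maximum is attained at $\gamma=2/(2\kappa+d)$. $\square$

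Almost every slope has $\kappa=2$ and so admits the exponent $\min\{1/2,4/(d+4)\}$. On the residual set where $\omega=\infty$, the best exponent is exactly $2/(d+2)$.

Call $\gamma$ *lossless* if $\sqrt n(\hat\theta-\theta^*)\Rightarrow N(0,H^{-1}\Sigma H^{-1})$. This is the limit law of quantile regression on the raw data.

**Corollary 6.** *Assume (Q1)–(Q3), and let $\beta^*$ be irrational.*

1. *For $d=2$, a lossless $\gamma$ exists if and only if $\beta^*$ is not a Liouville number.*
2. *For $d=3$, a lossless $\gamma$ exists if $\omega<2$. If $\omega>2$, no $\gamma$ gives even $\sqrt n$-consistency.*

*Proof.* By (3), every $\gamma\in(1/(2\kappa),1/d)$ is lossless. This interval is nonempty when $d=2$ and $\omega<\infty$, and when $d=3$ and $\omega<2$.

For $d=3$ and $\omega>2$, Corollary 5 gives $\eta(\gamma)<1/2$ for all $\gamma$. For a Liouville slope and $d=2$, it gives $\eta(\gamma)<1/2$ unless $\gamma=1/2$. At $\gamma=1/2$, Theorem 2(2) gives a normal limit in which $\Sigma$ is replaced by the larger matrix $\Sigma+8\Gamma/\alpha^2$. $\square$

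### 3.2 Limit laws on a coarse grid

When the grid error dominates, the error at a fixed slope fluctuates with the bandwidth. To describe a typical slope, we take $d=2$ and draw the true line at random.

(R1) $Y=\theta_0^*+\beta^*X+\varepsilon$, where $X$ has density $w$ and $\varepsilon$ is independent of $X$. The error has $\tau$-quantile zero and a density $\varphi\in C^1(\mathbb R)$ supported in $[-1/8,1/8]$, with $\varphi(0)>0$.

(R2) The slope $\beta^*$ and the mid-height $\mu^*=\theta_0^*+\beta^*/2$ are independent and uniform on $[-1/2,1/2]$ and $[3/8,5/8]$. The set $\Theta$ contains a neighborhood of the support of $\theta^*$.

(R3) $k\to\infty$ through multiples of 4, and $k^4/n\to0$.

The intervals ensure that $Y\in[0,1]$. Condition (R3) gives $\sigma_n=o(h^2)$. The limits below include the randomness of $\theta^*$.

**Theorem 7** (Uniform design). *Assume (R1)–(R3) with $w=1$ on $[0,1]$, and let $\hat\mu=\hat\theta_0+\hat\beta/2$. Then*
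$$\frac{\hat\mu-\mu^*}{h^2\log(1/h)}$$
*converges in distribution to a centered Cauchy law. Its scale does not depend on $\varphi$, $\tau$ or $\alpha$.*

For the next result, let $\mathcal L$ be a random affine lattice in $\mathbb R^2$. That is, draw a lattice of covolume one from the Haar probability measure, and translate it by a uniform point of its quotient torus. Let $\beta$ be uniform on $[-1/2,1/2]$ and independent of $\mathcal L$, and put
$$b(\beta)=\frac{(1+\beta^2)\varphi'(0)}{24\,\varphi(0)}\,(1,EX)+\frac{\beta}{12}\,(0,1).$$

**Theorem 8** (Smooth design). *Assume (R1)–(R3), with $w\in C^2(\mathbb R)$ positive on $(0,1)$ and zero elsewhere. For $s\in\mathbb R^2$, define*
$$V(s)=s^\top b(\beta)+\lim_{R\to\infty}\frac12\sum_{(x,y)\in\mathcal L}w(x)\big(|y-s^\top\bar x|-|y|\big)e^{-|y|/R}.\tag{6}$$
*The limit exists in probability, $V$ almost surely has a unique minimizer $U$, and*
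$$h^{-2}(\hat\theta-\theta^*)\Rightarrow U.$$
*Moreover, $P(|U|>t)\ge3/(32\pi^2t)$ for all $t\ge1$. In particular $E|U|=\infty$.*

Thus $U$ is the weighted least absolute deviations line of a random lattice, tilted by the Sheppard-type bias $b$. Both theorems are proved in Appendix B.

## 4 Practical Aspects

### 4.1 Integrating over the cells

Lei also considers the objective in which the loss is averaged over each cell [1, eq. (6)]. For smooth losses he obtains the same bound for both objectives. For regression quantiles their rates differ.

**Proposition 9.** *Under the assumptions of Theorem 2, a minimizer over $\Theta$ of the cell-averaged objective satisfies (3), with $W$ replaced by its cell-averaged version and with $r_h=h^2$ at every slope. The normal limit of $W(\theta^*)$ is unchanged. With $h\asymp n^{-2/(d+4)}$ the error is $O_P(n^{-1/2}\vee n^{-4/(d+4)})$, and for $d\le3$ the raw-data limit law is recovered.*

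*Proof.* Let $f_h$ be the cell average of $f$. The bias of the score is $\int(f_h-f)g$. On each cell, $f_h-f$ has mean zero and size $O(h)$. On cells that the hyperplane misses, $g$ varies by $O(h)$. The other cells have total volume $O(h)$. The bias is therefore $O(h^2)$, uniformly on $\Theta$.

The new $W$ is an average of versions of the old one in which all centers are shifted by a common vector in $[-h/2,h/2]^d$. The maximal inequalities of Lemma 10 hold uniformly in the shift, so they hold for the average. The central limit argument and the remainder of Appendix A apply without change. $\square$

### 4.2 Rounded and thresholded data

Theorems 2, 7 and 8 remain true with $z_{jl}=0$ and $1/\alpha=0$, by the same proofs. They then describe ordinary quantile regression on data rounded to a grid.

Theorem 4 uses only property (a) of Lemma 3. It therefore applies to any basic solution of the quantile regression linear program on the centers, whatever the weights. In particular, thresholding the noisy counts as in [1, Section 4.2] does not remove the lower bound for such solutions.

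## 5 Further Discussions

Representing cells by their centers looks like a minor computational shortcut. For regression quantiles it can change the rate exponent, and on coarse grids it produces heavy-tailed errors. Proposition 9 suggests that an analyst who receives a perturbed histogram should integrate the loss.

Our lower bounds concern the cell-center estimator and hold along subsequences. They are not minimax bounds for all uses of the histogram. When $\omega<1$, which requires at least two covariates, we prove (5) but not its sharpness. The limit laws are proved only for one covariate and a random true line. The joint limit of both coefficients under a uniform design remains open.

## Appendix A: Proof of Theorem 2

Constants may depend on $d$, $\tau$, $\Theta$ and the quantities in (Q1)–(Q3). Fix a small ball $\mathcal N$ around $\theta^*$ on which the inequalities in (Q2) hold, and write $e(s)=\exp(2\pi\mathrm{i}s)$.

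**Lemma 10.** *For $0<\delta\le1$,*
$$E\sup_\theta|W(\theta)|\le C\sigma_n,\qquad E\sup_{|\theta-\theta^*|\le\delta}|W(\theta)-W(\theta^*)|\le C\sigma_n\sqrt{\delta+h}.$$
*If $n\to\infty$ and $h\to0$, then $\Omega_n^{-1/2}W(\theta^*)\Rightarrow N(0,I)$.*

*Proof.* Half-spaces form a VC class. Hence, for points $v_i\in\mathbb R^d$, real numbers $c_i$ and independent random signs $\epsilon_i$,
$$E\sup_{A\ \text{half-space}}\Big|\sum_i\epsilon_ic_i\mathbf 1\{v_i\in A\}\Big|\le C\Big(\sum_ic_i^2\Big)^{1/2}$$
by [18, Corollary 2.2.8 and Theorem 2.6.4]. Apply this to each coordinate of the sampling part of $W$ after symmetrization, and to the Laplace part conditionally on the $|z_{jl}|$. This proves the first bound.

For the second, only centers within vertical distance $C\delta$ of the true hyperplane contribute. There are $O((\delta+h)h^{-d})$ such cells, and their total probability is $O(\delta+h)$.

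The two parts of $W(\theta^*)$ are independent and satisfy Lyapunov's condition. By Riemann approximation, $G(\theta^*)=0$ and $\operatorname{Var}z_{jl}=8/\alpha^2$, their covariances are $(\Sigma+o(1))/n$ and $8h^{-d}(\Gamma+o(1))/(n\alpha)^2$. $\square$

**Lemma 11.** *Uniformly on $\mathcal N$, $G_h=G+h^dS_h+O(h^2)$.*

*Proof.* Let $F(x,t)=\int_0^tf(x,y)\,dy-\tau\int_0^1f(x,y)\,dy$, and write $\psi_j=\psi(t_j/h)$. The cells in column $j$ whose centers lie strictly below height $t_j$ fill the column up to height $t_j+h\psi_j$. Hence
$$G_h-G=\sum_j\int_{[-h/2,h/2]^p}\Big\{\bar x_jF(x_j+v,t_j+h\psi_j)-\big(\bar x_j+(0,v)\big)F(x_j+v,t_j+\beta^\top v)\Big\}dv.$$
Both $F$ and $\partial_tF=f$ are Lipschitz. The integrand is therefore
$$\bar x_jf(x_j,t_j)(h\psi_j-\beta^\top v)-(0,v)F(x_j,t_j)+O(h^2).$$
The terms linear in $v$ integrate to zero. $\square$

**Lemma 12.** *If $\beta^*$ is irrational, then for every integer $Q\ge1$ and $\theta=\theta^*+u\in\mathcal N$,*
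$$h^d|S_h(\theta)|\le C\Big\{\frac hQ+h^2\sum_{m=1}^Q\frac1{m\|m\beta^*\|}+h|u|\sum_{m=1}^Q\frac1{\|m\beta^*\|}\Big\}.$$

*Proof.* Vaaler's theorem [19] gives trigonometric polynomials $\psi_Q$ and $K_Q$ of degree at most $Q$, with $|\psi-\psi_Q|\le K_Q$ everywhere. The polynomial $\psi_Q$ has no constant term, and its $m$th coefficient has modulus at most $1/(2\pi|m|)$. All coefficients of $K_Q$ have modulus at most $1/(2Q+2)$. It follows that
$$h^p|S_h(\theta)|\le\frac CQ+C\sum_{m=1}^Q\frac1m\max_\phi\Big|h^p\sum_j\phi(x_j)\,e(mt_j/h)\Big|,$$
where $\phi$ is either $1$ or a coordinate of $\bar xf(x,\theta^\top\bar x)$.

Up to a unimodular constant, $e(mt_j/h)=e(mj^\top\beta^*)\,e(mu^\top\bar x_j/h)$. The sequence $\phi(x_j)e(mu^\top\bar x_j/h)$ is bounded and changes by at most $C(h+m|u|)$ between adjacent columns. Sum by parts along a coordinate $i$ for which $\|m\beta_i^*\|\ge\|m\beta^*\|/p$. This bounds the maximum by $C(h+m|u|)/\|m\beta^*\|$. $\square$

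*Proof of Theorem 2.* We first show that, in each of the three cases,
$$|G_h(\theta^*+u)-G(\theta^*+u)|\le Cr_h+o(1)|u|\quad\text{on }\mathcal N.\tag{7}$$
Case 1 follows from Lemma 11 and $|\psi|\le1/2$. For case 2, use Lemma 12 and let $Q\to\infty$ so slowly that $h\sum_{m\le Q}\|m\beta^*\|^{-1}\to0$.

In case 3 we may assume $\omega<\infty$. Fix $\nu'>\nu>\max\{1,\omega\}$, so that $\|m\beta^*\|\ge cm^{-\nu}$ for all $m\ge1$. Distinct integers $m\ge0$ with $\|m\beta^*\|\le t$ differ by at least $(c/(2t))^{1/\nu}$. Consequently the $i$th smallest of $\|\beta^*\|,\dots,\|Q\beta^*\|$ is at least $(c/2)(i/Q)^\nu$. This gives
$$\sum_{m\le Q}\frac1{\|m\beta^*\|}\le CQ^\nu,\qquad\sum_{m\le Q}\frac1{m\|m\beta^*\|}\le CQ^{\nu-1},$$
where the second bound follows by summing over dyadic blocks. Take $Q=\lfloor h^{-1/\nu'}\rfloor$. Then $hQ^\nu\to0$, and (7) holds with $r_h=h^{1+1/\nu'}$. The exponent can be made arbitrarily close to $\kappa$.

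Next, $\sup_\Theta|M_h-M|=O(h)$. By (2) and Lemma 10, the increments of $\hat M-M_h$ on $\Theta$ are uniformly $O_P(\sigma_n)$. Convexity and (Q3) make the minimum of $M$ well separated, so $\hat\theta$ is consistent.

Put $u_0=-H^{-1}W(\theta^*)=O_P(\sigma_n)$. Choose $\delta_n\to0$ so that $u_0$ and $\hat\theta-\theta^*$ lie in the ball of radius $\delta_n$ with probability tending to one. We have $G(\theta^*+u)=Hu+O(|u|^2)$. Together with (7) and Lemma 10, this shows that, uniformly on that ball,
$$|\hat G(\theta^*+u)-H(u-u_0)|\le Cr_h+o_P(\sigma_n)+o(1)|u|.$$
Let $v=\hat\theta-\theta^*-u_0$. By (2),
$$0\ge\hat M(\hat\theta)-\hat M(\theta^*+u_0)\ge\tfrac12v^\top Hv-|v|\big\{Cr_h+o_P(\sigma_n)+o(1)|v|\big\}.$$
Therefore $|v|\le Cr_h+o_P(\sigma_n)$, which is (3). $\square$

## Appendix B: Proofs of Theorems 7 and 8

Conditionally on $\theta^*$, Lemmas 10 and 11 hold with constants that are uniform over the support of $\theta^*$. Write $t_j=\theta^{*\top}\bar x_j$. Since $k/4$ is an integer, $t_j/h=c+j\beta^*$, where $(c,\beta^*)$ is uniform modulo $\mathbb Z^2$. Put
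$$\bar S_h=\sum_j\bar x_jw(x_j)\psi(c+j\beta^*),\qquad \mathcal L_h=\big\{(x_j,(y_l-t_j)/h^2):j,l\in\mathbb Z\big\}.$$
The set $\mathcal L_h$ is a translate of the covolume-one lattice
$$\Lambda_h=\{(jh,(l-j\beta^*)/h):j,l\in\mathbb Z\}.$$

Rescale the problem by setting
$$D(s)=\frac{G_h(\theta^*+h^2s)}{\varphi(0)h^2},\qquad V_h(s)=\int_0^1s^\top D(ts)\,dt,\qquad\hat s=\frac{\hat\theta-\theta^*}{h^2}.$$
The function $V_h$ is convex and $V_h(0)=0$. By (2) and Lemma 10, $\hat s$ minimizes a function $\hat V$ that satisfies $|\hat V(s)-V_h(s)|\le\epsilon_n|s|$, with $\epsilon_n=o_P(1)$. Since $V_h(s)/|s|$ is nondecreasing along rays,
$$\min_{|s|=T}V_h(s)>\epsilon_nT\quad\Longrightarrow\quad|\hat s|<T.\tag{8}$$
Lemma 11 gives $D(0)=\bar S_h+O(1)$. For $h^2|s|$ small, the definition of $G_h$ gives
$$D(s)-D(0)=\sum_{\substack{(x,y)\in\mathcal L_h\\0<x<1}}\big\{w(x)+O(h+h^2|s|)\big\}\,\bar x\,\big(\mathbf 1\{y<s^\top\bar x\}-\mathbf 1\{y<0\}\big).\tag{9}$$

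### B.1 Proof of Theorem 7

*Step 1: $\bar S_h=O_P(\log k)$.* Parseval's identity in $c$ and summation by parts give
$$E(|\bar S_h|^2\mid\beta^*)\le C\sum_{m\ge1}A_m,\qquad A_m=m^{-2}\min\{k,\|m\beta^*\|^{-1}\}^2.$$
Since $m\beta^*$ is uniform modulo one, $E\min\{A_m,T^2\}\le(4/m)\min\{T,k/m\}$. For $T\ge1$, Markov's inequality yields
$$P\Big(\sum_mA_m>T^2\Big)\le T^{-2}\sum_mE\min\{A_m,T^2\}\le\frac{C\log k}{T}.$$
Conditional Chebyshev now proves the claim.

*Step 2: linearization.* Let $T$ be a fixed multiple of $\log k$. The map $(x,y)\mapsto(\sqrt T\,x,y/\sqrt T)$ takes $\Lambda_h$ to $\Lambda_{h'}$, where $h'=h\sqrt T\to0$.

A nonzero vector of $\Lambda_{h'}$ shorter than $\delta<1$ requires $\|j\beta^*\|\le\delta h'$ for some $1\le j\le\delta/h'$. This has probability at most $2\delta^2$. Hence $\Lambda_{h'}$ has a fundamental parallelogram of diameter $O_P(1)$.

For $|s|\le T$, the region contributing to (9) is mapped to at most two convex polygons of diameter $O(\sqrt T)$. In the new coordinates, $\bar x$ has Lipschitz constant $T^{-1/2}$. Compare the sum with the integral, one parallelogram at a time. Both the boundary and the interior contribute errors $O_P(\sqrt T)$, and the $O(h+h^2|s|)$ terms contribute $o_P(1)$. With $\bar H=\int_0^1\bar x\bar x^\top dx$, we obtain
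$$\sup_{|s|\le T}|D(s)-\bar S_h-\bar Hs|=o_P(\log k).$$

*Step 3: conclusion.* Steps 1 and 2 and (8) give $\hat s=O_P(\log k)$. On balls with radius of this order,
$$\hat V(s)=s^\top\bar S_h+\tfrac12s^\top\bar Hs+o_P(\log^2k).$$
Thus $\bar H\hat s=-\bar S_h+o_P(\log k)$. The first row of $\bar H$ is $(1,1/2)$, so
$$h^{-2}(\hat\mu-\mu^*)=-\sum_{j=1}^k\psi(c+j\beta^*)+o_P(\log k).$$
Almost everywhere, $-\psi(s)=\{s+\frac12\}-\frac12$, where braces denote the fractional part. Kesten's theorem [13] states that, for $(c,\beta)$ uniform on the two-dimensional torus,
$$\frac1{\log k}\sum_{j=1}^k\big(\{c+j\beta\}-\tfrac12\big)$$
converges to a centered Cauchy law. This completes the proof. $\square$

### B.2 Proof of Theorem 8

*Step 1: the smooth bias.* Let $\Phi$ be the distribution function of $\varepsilon$, and let $\psi_j=\psi(c+j\beta^*)$. Then
$$G_h(\theta^*)=\sum_j\bar x_j\int_{-h/2}^{h/2}w(x_j+v)\{\Phi(h\psi_j-\beta^*v)-\tau\}\,dv.$$
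Taylor expansion gives
$$D(0)=\bar S_h+h\sum_j\bar x_j\Big\{\frac{\varphi'(0)}{2\varphi(0)}w(x_j)\Big(\psi_j^2+\frac{\beta^{*2}}{12}\Big)-\frac{\beta^*}{12}w'(x_j)\Big\}+o(1).$$
Almost surely $\beta^*$ is irrational. Uniform equidistribution of the rotation then allows us to replace $\psi_j^2$ by its mean $1/12$. Since $-\int\bar xw'=(0,1)$, we get $D(0)=\bar S_h+b(\beta^*)+o_P(1)$.

*Step 2: the lattice.* We use equidistribution of expanding horocycles: for every absolutely continuous law of $\beta^*$, the lattice $\Lambda_h$ converges in distribution to a Haar lattice [14, Section 5]. Conditioning $\beta^*$ on intervals shows that the limit is independent of $\beta^*$.

Given $\beta^*$, the vertical position of $\mathcal L_h$ is uniform modulo $1/h$. The rectangle $[0,h)\times[0,1/h)$ is a fundamental domain of $\Lambda_h$. An additional horizontal shift, uniform on $[0,h)$, therefore makes the translation uniform on the torus. This shift tends to zero, so $(\beta^*,\mathcal L_h)\Rightarrow(\beta,\mathcal L)$.

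*Step 3: the sawtooth sum.* Let $\chi_R(y)=-\frac12\operatorname{sign}(y)e^{-|y|/R}$, and define
$$\bar S_h^R=\sum_{(x,y)\in\mathcal L_h}\bar xw(x)\chi_R(y).$$
Define $\bar S^R$ in the same way from $\mathcal L$. Direct integration shows that the $m$th Fourier coefficient of
$$s\mapsto\psi(s)-\sum_l\chi_R\big((l-\tfrac12-s)/h\big)$$
is zero for $m=0$. For $m\neq0$ its modulus is $\{2\pi|m|(1+4\pi^2m^2h^2R^2)\}^{-1}$, so the Fourier series converges absolutely. Two summations by parts give
$$\Big|\sum_j\bar x_jw(x_j)e(mj\beta^*)\Big|\le Ck\min\{1,h^2/\|m\beta^*\|^2\}.$$
The minimum raised to the power $2/3$ has expectation at most $Ch$. By subadditivity of $t\mapsto t^{2/3}$,
$$E|\bar S_h-\bar S_h^R|^{2/3}\le C\sum_{m\ge1}\frac{h}{(mh)^{2/3}(1+m^2h^2R^2)^{2/3}}\le CR^{-1/3},\tag{10}$$
uniformly in $h$. The last step compares the sum with an integral.

For both $\mathcal L_h$ and $\mathcal L$, the expected number of points in $(0,1)\times I$ is the length of $I$. For fixed $R$, the terms with large $|y|$ are therefore uniformly small in mean. Almost surely $\mathcal L$ has no point with $y=0$. Step 2 then gives joint convergence of $(\beta^*,\mathcal L_h)$ with any finite set of the $\bar S_h^R$.

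By (10) and Fatou's lemma, $\bar S^R$ is Cauchy in probability as $R\to\infty$. Call its limit $\bar S$. Using (10) once more,
$$(\beta^*,\mathcal L_h,\bar S_h)\Rightarrow(\beta,\mathcal L,\bar S).$$

*Step 4: the objective.* Put $K(y,t)=\int_0^t(\mathbf 1\{y<v\}-\mathbf 1\{y<0\})\,dv$. This is nonnegative and vanishes for $|y|>|t|$. For $y\ne0$,
$$\tfrac12(|y-t|-|y|)=-\tfrac t2\operatorname{sign}(y)+K(y,t).$$
So the limit in (6) exists, and
$$V(s)=s^\top(b(\beta)+\bar S)+\sum_{(x,y)\in\mathcal L}w(x)K(y,s^\top\bar x).$$
By (9) and Steps 1–3, $V_h\Rightarrow V$ in finite-dimensional distributions. Convexity upgrades this to convergence in distribution for the topology of locally uniform convergence.

Almost surely, the lattice underlying $\mathcal L$ has no nonzero vertical vector. The vertical flow on its torus is then minimal, so every open vertical half-strip contains infinitely many points of $\mathcal L$. It follows that $V(ts)/t\uparrow\infty$ for each unit vector $s$. By monotonicity and compactness, the divergence is uniform in $s$. In view of (8), $\hat s$ is tight.

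The function $V$ is piecewise affine on the locally finite arrangement of lines $\{s:s^\top\bar x=y\}$, where $(x,y)\in\mathcal L$ and $0<x<1$. If its compact set of minimizers is not a point, it contains an edge of this arrangement. The derivative of $V$ along that edge vanishes, so $(-x,1)^\top b(\beta)$ equals a number determined by $\mathcal L$ and the edge.

This expression is a nonconstant polynomial in $\beta$, since its linear coefficient is $1/12$. There are countably many edges, and $\beta$ is continuous and independent of $\mathcal L$. The minimizer $U$ is therefore almost surely unique. The argmin continuous mapping theorem [18, Theorem 3.2.2] gives $\hat s\Rightarrow U$.

*Step 5: the tail.* A unique minimizer must lie on a line of the arrangement. Hence $|U|>t$ whenever $\mathcal L$ misses the rectangle $[0,1]\times[-2t,2t]$.

The dual of the underlying lattice is also Haar distributed. Consider the box $|\zeta|\le1/4$, $|\xi|\le1/(16t)$, which has area $1/(16t)$. Any two vectors in it have determinant less than one in absolute value, so it contains at most one opposite pair of primitive dual vectors. By Siegel's formula [20], the expected number of primitive vectors in a set is $6/\pi^2$ times its area. The box thus contains such a pair with probability $3/(16\pi^2t)$.

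Given such a vector $(\zeta,\xi)$, the value of $\zeta x+\xi y$ modulo one is constant on $\mathcal L$ and uniformly distributed. On the rectangle, this linear form ranges over an interval of length at most $1/2$. The rectangle is therefore missed with conditional probability at least $1/2$, which proves the tail bound. $\square$
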